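# Approximating the k-way equipartition problem in low dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The k-way equipartition problem asks for a partition of $n=kS$ vertices into $k$ divisions of size $S$ that minimizes the total weight of the edges inside divisions. We give a randomized approximation scheme for weights that form a metric of doubling dimension $d$. It returns divisions of size exactly $S$, with expected weight at most $1+\epsilon$ times the optimum, in time $f(\epsilon,d)\,n^{O(1)}$. Both $k$ and $S$ are part of the input. We also show that when the weights are $p$th powers of distances in $\mathbb R^3$, approximation within some constant factor is NP-hard for every fixed $p>1$ and $S\ge3$. In any fixed dimension of at least three, the exponent $p=1$ is therefore the threshold for an approximation scheme, unless NP has randomized polynomial time algorithms.

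**Keywords:** Graph equipartition, approximation scheme, doubling metric, realignment, balanced clustering.

## 1 Introduction

Let $V$ be a set of $n=kS$ vertices, with a weight $c_{uv}\ge0$ for each pair. A **k-way equipartition** splits $V$ into $k$ *divisions* of $S\geq 2$ vertices each. Its weight is the sum of $c_{uv}$ over the pairs that share a division, and OPT denotes the least possible weight.

Mitchell [12] developed polyhedral theory and a branch-and-cut algorithm for this problem, motivated in part by the realignment of sports leagues, where the weights are travel distances. With $S=4$, his cutting planes left gaps of about 2% for random points in the plane. On random network design instances the gaps were between 7% and 11%. These experiments raise the question of whether geometry allows the optimum to be approached as closely as desired in polynomial time, whatever the values of $k$ and $S$.

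A metric has *doubling dimension* at most $d$ if every ball can be covered by $2^d$ balls of half the radius. Euclidean distances in fixed dimension and great circle distances have bounded doubling dimension. We prove two results.

- If the weights form a metric of doubling dimension at most $d$, an equipartition of expected weight at most $(1+\epsilon)\mathrm{OPT}$ can be found in time $f(\epsilon,d)\,n^{O(1)}$. The exponent of $n$ is an absolute constant (Theorem 1).
- If $c_{uv}=\|u-v\|_2^p$ for points in $\mathbb R^3$, with $p>1$ and $S\ge3$ fixed, it is NP-hard to approximate OPT within a factor $1+\epsilon_S$, for some $\epsilon_S>0$ (Theorem 2).

The exact problem is NP-hard in the plane already for $S=3$, as shown by Pferschy *et al.* [15]. For fixed $k$ and metric weights, Guttmann-Beck and Hassin [11] gave a 2-approximation. Fernandez de la Vega *et al.* [8, 9] gave approximation schemes for metric partitioning and clustering with a fixed number of parts. For arbitrary $k$ and clusters of unrestricted size, Naderi *et al.* [13] gave a quasi-polynomial scheme in doubling metrics.

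For arbitrary $k$ and $S$, the best guarantees that we know of come from the capacitated $k$-median problem. The weight of a division lies between $S/2$ and $S$ times the total distance to its best center, so this route loses a factor of two. The schemes stated by Cohen-Addad [6] then give ratio $2+\epsilon$, in polynomial time in the plane and in quasi-polynomial time in doubling metrics. Cheng *et al.* [5] obtain constant ratios in polynomial time in doubling metrics, but they use $(1+\epsilon)k$ centers, so their solutions are not equipartitions.

Our algorithm is a dynamic program over a random hierarchical decomposition, in the manner of Arora [2] and Talwar [17]. Drawing several partitions and letting the dynamic program choose among them is an idea of Bartal *et al.* [3]. Falling back on a reference solution near the cuts, and then iterating, comes from [6, 7]. Summarizing a cluster by a bounded number of points is related to the hubs of [13].

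The obstacle for such a program is the size of its states. It would normally record how many vertices cross each of polylogarithmically many portals, which gives quasi-polynomially many states. We record only the difference from the reference solution, and treat three ranges of this difference separately. Where it is very large, it can be removed cheaply. Where it is very small, its effect on the cost is almost independent of the choice of divisions, so it need not be recorded. In between, a covering argument shows that at all but a few scales it is concentrated near $o(\log n)$ portals.

### 1.1 Notation

In §§2–5 the weights form a metric $\rho(u,v):=c_{uv}$, in which distinct vertices may be at distance zero. We take $d\ge1$ and $1/\epsilon\ge4$ to be integers. The closed ball of radius $r$ about $x$ is $B(x,r)$. A set is *$s$-separated* if its points are pairwise at least $s$ apart. We use the doubling property only through its standard consequence that, for $0<s\le L$,

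$$\text{an $s$-separated set of diameter at most $L$ has at most $(4L/s)^d$ points.}\tag{1}$$

For a vector $\sigma$ indexed by points, we write $\sigma(U):=\sum_{x\in U}\sigma(x)$ and $|\sigma|:=\sum_x|\sigma(x)|$. The unit vector at $x$ is $\delta_x$.

A *flow* is a function with $f(x,y)=-f(y,x)$. The unit flow from $x$ to $y$ is $[x,y]$, which is zero if $x=y$. The restriction of $f$ to pairs inside $U$ is $f[U]$. We define

$$\partial f(x):=\sum_yf(x,y),\qquad \operatorname{len}(f):=\sum_{\{x,y\}}|f(x,y)|\rho(x,y),\qquad \|\sigma\|:=\min\{\operatorname{len}(f):\partial f=\sigma\},$$

with $\|\sigma\|=\infty$ if the entries of $\sigma$ do not sum to zero. For nonnegative vectors $\nu,\nu'$ of equal sum, $\|\nu-\nu'\|$ is the cost of an optimal transportation plan between them.

For a probability vector $\nu$, let $c(\nu):=\frac12\sum_{x,y}\nu(x)\nu(y)\rho(x,y)$, and let $\operatorname{diam}(\nu)$ be the diameter of its support. The triangle inequality and averaging give

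$$c(\nu)\le c(\nu')+\|\nu-\nu'\|,\qquad \min_a\|\nu-\delta_a\|\le2c(\nu).\tag{2}$$

## 2 Replacing divisions by stencils

In this section we replace the problem by one in which each division is described by a bounded number of points.

### 2.1 Scaling

**Lemma 1** *The problem can be split into independent instances of the following form, with a total change of at most $\epsilon\,\mathrm{OPT}$ in the weight of any solution. The vertices are located at the points of a set $X$ satisfying (1), and after scaling, the distances between distinct points of $X$ lie in $[2,2n^6/\epsilon]$.*

**Proof:** Let $\Delta\geq 0$ be least such that every component of the graph $\{uv:\rho(u,v)\le\Delta\}$ has size divisible by $S$. The longest edge of an optimal solution has length at least $\Delta$. Dividing each component arbitrarily gives weight at most $n^3\Delta$. Hence $\Delta\le\mathrm{OPT}\le n^3\Delta$, and we may assume $\Delta>0$.

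Every optimal division lies in one component of the graph $\{uv:\rho(u,v)\le n^3\Delta\}$. These components are our instances, and each has diameter at most $n^4\Delta$. In each, choose a maximal $(\epsilon\Delta/n^2)$-separated set $X$ and move every vertex to a nearest point of $X$. The total change in weight is at most $\epsilon\Delta$. □

We now consider one such instance, keeping $n$ for the original number of vertices. The points of $X$ are called *sites*. Let $\mu(x)$ be the number of vertices at $x$ divided by $S$, so $\mu(X)=k$. If $\mu$ is integral the instance is trivial, so we assume $\mathrm{OPT}\ge2$.

Let $\Lambda$ be the least integer with $2^\Lambda\ge2n^6/\epsilon$ and $\Lambda\ge\Lambda_0$, where $\Lambda_0=\Lambda_0(\epsilon,d)$ is sufficiently large. Unless stated otherwise, constants in $O(\cdot)$ depend only on $\epsilon$ and $d$. The notation $o(\cdot)$ refers to $\Lambda\to\infty$, at a rate depending only on $\epsilon$ and $d$.

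### 2.2 Stencils

Let $N_j:=X$ for $j\le1$. For $j\ge2$, let $N_j$ be a maximal $2^j$-separated subset of $N_{j-1}$. Every site is within $2^{j+1}$ of $N_j$. Put $K:=16/\epsilon^2$ and $q:=(4K)^{d+1}$.

A **stencil** is a probability vector $A$ on $X$ such that $qA$ is integral and, for some integer $j$, the support of $A$ lies in $N_j$ and has diameter at most $K2^j$. Each $\delta_x$ is a stencil, called a *point stencil*. The sets $N_j$ are nested, so (1) shows that, for $0<s\le L$,

$$\text{a set of diameter at most $L$ supports at most $(4KL/s)^{dq}$ stencils of diameter at least $s$.}\tag{3}$$

A *family* $\mathcal A$ is a multiset of stencils. Let $\lambda_{\mathcal A}:=\sum_{A\in\mathcal A}A$ and $c(\mathcal A):=\sum_{A\in\mathcal A}c(A)$. For a family of $k$ stencils, define

$$\Phi(\mathcal A):=c(\mathcal A)+\|\mu-\lambda_{\mathcal A}\|,$$

and let $\Phi^*$ be the minimum of $\Phi$. The next two lemmas show that it is enough to approximate $\Phi^*$.

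**Lemma 2** *We have $\Phi^*\le(1+14\epsilon)\mathrm{OPT}/S^2$.*

**Proof:** An optimal equipartition writes $\mu$ as a sum of $k$ probability vectors $\nu$ with $\sum c(\nu)=\mathrm{OPT}/S^2$. It suffices to find, for each $\nu$, a stencil $A$ with $c(A)+\|\nu-A\|\le(1+14\epsilon)c(\nu)$.

Choose $a$ with $R:=\|\nu-\delta_a\|\le2c(\nu)$. We may assume $R>0$. Let $Y:=\{x:\rho(a,x)>R/\epsilon\}$, so $\nu(Y)\le\epsilon$. Obtain $\nu'$ by moving the mass of $Y$ to $a$, at a cost $R_Y\le R$. Then

$$c(\nu)-c(\nu')\ge\sum_{x\in Y,\,y\notin Y}\nu(x)\nu(y)\big(\rho(x,a)-2\rho(a,y)\big)\ge(1-\epsilon)R_Y-2\epsilon R.$$

Thus $c(\nu')+\|\nu-\nu'\|\le c(\nu)+3\epsilon R$.

Choose $j$ with $\epsilon R/4<2^j\le\epsilon R/2$, and move the mass of $\nu'$ to nearest points of $N_j$. This costs at most $\epsilon R$. The new support has diameter at most $4R/\epsilon\le K2^j$, so it has at most $(4K)^d$ points. Round the masses up or down to multiples of $1/q$, preserving their sum. This costs at most $(4K)^dq^{-1}\cdot4R/\epsilon\le\epsilon R$ and produces a stencil $A$ with $\|\nu'-A\|\le2\epsilon R$. By (2), $c(A)+\|\nu-A\|\le c(\nu)+7\epsilon R$. □

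**Lemma 3** *Given a family $\mathcal A$ of $k$ stencils, an equipartition of weight at most $S^2\Phi(\mathcal A)$ can be found in polynomial time.*

**Proof:** An optimal transportation plan gives probability vectors $\nu_i$ with $\sum\nu_i=\mu$ and $\sum\|\nu_i-A_i\|\le\|\mu-\lambda_{\mathcal A}\|$. By (2), $\sum c(\nu_i)\le\Phi(\mathcal A)$. Share $S\nu_i(x)$ equally among the vertices at $x$. This gives a nonnegative matrix $(y_{vi})$ with row sums $1$, column sums $S$, and

$$\sum_i\sum_{\{u,v\}}y_{ui}y_{vi}\rho(u,v)\le S^2\Phi(\mathcal A).$$

We apply pipage rounding [1]. If $y$ is not integral, its fractional entries contain a simple cycle. Add $t$ and $-t$ alternately around this cycle. Each column on the cycle receives one change of each sign, so the coefficient of $t^2$ in the objective is nonpositive. By concavity, one of the two extreme feasible values of $t$ does not increase the objective. It makes at least one more entry integral, and we repeat. □

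## 3 Separating a small flow from a large one

The results of this section say that a demand vector of small mass hardly interacts with one whose entries are multiples of $1/q$. In both lemmas, $0<\zeta\le1/2$, the vectors $w$ and $\beta$ have sum zero, $qw$ is integral, and $|\beta|\le\zeta/q$.

**Lemma 4** *Let $g$ and $h$ be flows with $\partial h=w+\beta$. There is a flow $h'$ with $\partial h'=w$ and $|h'(x,y)|\le|h(x,y)|/(1-\zeta)$ for all $x,y$, such that*

$$\operatorname{len}(g+h')+\operatorname{len}(g+h-h')\le\operatorname{len}(g)+\operatorname{len}(g+h)+4\zeta\operatorname{len}(h).$$

**Proof:** Orient each pair in the direction of $h$ and give it capacity $|h(x,y)|/(1-\zeta)$. By Gale's theorem [10], a flow with supplies $w$ exists in this network if the capacity leaving each set $U$ is at least $w(U)$. If $w(U)>0$ then $w(U)\ge1/q$, so the net flow of $h$ out of $U$ is $w(U)+\beta(U)\ge(1-\zeta)w(U)$. The condition therefore holds. Let $h'$ be such a flow.

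On each pair, $(1-\zeta)h'=th$ for some $t\in[0,1]$. Convexity of the absolute value gives, on that pair,

$$|g+th|+|g+(1-t)h|\le|g|+|g+h|.$$

Multiply by the distance and sum over pairs. Replacing $th$ by $h'$ adds at most $2\zeta\operatorname{len}(h')\le4\zeta\operatorname{len}(h)$. □

**Lemma 5** *Every vector $r$ with sum zero satisfies*

$$\|r\|+\|r+w+\beta\|\le(1+4\zeta)\big(\|r+w\|+\|r+\beta\|\big).$$

**Proof:** Let $g$ be an optimal flow for $r+w$, and let $g+h$ be an optimal flow for $r+\beta$. Then $\partial h=-w+\beta$ and $\operatorname{len}(h)\le\operatorname{len}(g)+\operatorname{len}(g+h)$. Apply Lemma 4 with $-w$ in place of $w$, and note that $\partial(g+h')=r$ and $\partial(g+h-h')=r+w+\beta$. □

## 4 The algorithm

We use the following parameters, with logarithms to base 2:

$$J:=\lceil3\log\Lambda\rceil,\qquad\gamma:=2^{-J},\qquad\alpha:=1/\log\Lambda,\qquad M:=\Lambda^{3dq+3}.$$

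**Cells.** A *cell* $Q$ of level $i$ is a set of sites of diameter at most $L_Q:=2^i$. Cells of level 0 are single sites. For $i\ge1$, a *random partition* of $Q$ is formed as follows. List a maximal $(L_Q/8)$-separated subset of $Q$. Draw $r$ uniformly from the multiples of $1/8$ in $[L_Q/8,L_Q/4)$. Assign each site to the first listed point within distance $r$.

There are at most $32^d$ nonempty parts, and they are cells of level $i-1$. A set $U\subseteq Q$ is *split* if it meets more than one part. This requires $r$ to lie in one of $32^d$ intervals of length at most $\operatorname{diam}(U)$. Positive diameters are at least 2, so

$$\Pr(U\text{ is split})=O(\operatorname{diam}(U)/L_Q).\tag{4}$$

**Patterns.** For each cell, fix a maximal $\gamma L_Q$-separated subset $F_Q\subseteq Q$. A *pattern* of $Q$ is a vector supported on at most $\Lambda^{3/4}$ points of $F_Q$, whose entries are multiples of $\Lambda^{-5}$ of absolute value at most $11\Lambda M$. A *local family* of $Q$ consists of stencils supported in $Q$ with diameter at least $\alpha L_Q$, each used fewer than $q$ times.

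The algorithm is given below. One execution of Steps 2–5 is an *outer iteration*.

1. Let the current family be any family of $k$ point stencils.

2. Replace each stencil $A$ of the current family by a point stencil nearest to $A$ in the norm $\|\cdot\|$. Call the sum $z=\sum_{i=1}^k\delta_{a_i}$. While moving one $a_i$ to another site decreases $\|\mu-z\|$ by at least $1/3$, make such a move. Compute an optimal transportation plan from $\mu$ to $z$, and let $g$ be its flow.

3. Start from the cell $X$ of level $\Lambda$. In every cell of positive level, independently draw three random partitions, and make all their parts into new cells. Cells created at different places are regarded as distinct.

4. For a cell $Q$, let $z_Q$ be the restriction of $z$ to $Q$, let $r_Q:=\partial(g[Q])$, and define
$$\Phi_Q(\mathcal A,b):=c(\mathcal A)+\|r_Q+z_Q+b-\lambda_{\mathcal A}\|.$$
Compute a list $\mathcal L_Q$ of families for each cell, working upwards from level 0.

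   4–i If $Q=\{x\}$ has level 0, the *candidates* are the families of at most $k$ copies of $\delta_x$.

   4–ii Otherwise, choose one of the three partitions of $Q$, one family from the list of each of its parts, and one local family. The candidates are all unions formed in this way that have at most $k$ stencils.

   4–iii For each pattern $b$, put into $\mathcal L_Q$ one candidate minimizing $\Phi_Q(\cdot,b)$, if the minimum is finite.

5. Make the family stored in $\mathcal L_X$ for the pattern $0$ the current family. (It exists by Lemma 11.) Return to Step 2 until $4\Lambda$ outer iterations have been performed.

6. Convert the current family into an equipartition, using Lemma 3.

**Lemma 6** *The algorithm uses at most $2^{C\Lambda}$ arithmetic operations, for an absolute constant $C$.*

**Proof:** We always have $\|\mu-z\|\le k2^\Lambda\le2^{2\Lambda}$, which bounds the number of moves in Step 2. There are at most $n3^{\Lambda+1}$ cells. By (1), $|F_Q|=\Lambda^{O(1)}$, so a cell has $2^{O(\Lambda^{3/4}\log\Lambda)}$ patterns. By (3), it has $2^{(\log\Lambda)^{O(1)}}$ local families. A partition has at most $32^d$ parts, so a cell of positive level has $2^{o(\Lambda)}$ candidates. Each evaluation of $\Phi_Q$ is a minimum cost flow problem on at most $n$ points. □

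## 5 Analysis of the algorithm

Fix an outer iteration, condition on the outcome of Step 2, and put $W:=\Phi^*+\|\mu-z\|$. Most of this section is devoted to proving that the family $\mathcal A$ chosen in Step 5 satisfies

$$\mathbb E\,\Phi(\mathcal A)\le\Phi^*+o(W).\tag{5}$$

The objects constructed along the way are used only in the analysis.

### 5.1 Routes

Fix a family $A_1,\dots,A_k$ attaining $\Phi^*$, with sum $\lambda^*$. Fix an optimal plan for it, in which $\pi^*(x,y,j)$ is the mass sent from $x$ to the point $y$ of $A_j$. Let $\pi(x,i)$ be the mass sent from $x$ to $a_i$ in Step 2.

A *route* is a tuple $\omega=(i,x,y,j)$ with positive *mass* $m_\omega:=\pi(x,i)\pi^*(x,y,j)/\mu(x)$. We write $x_\omega:=x$. The routes with a given $i$ have total mass 1, as do those with a given $j$.

The *span* of $\omega$ consists of $a_i$, $x$ and the support of $A_j$. Its diameter is denoted by $\ell_\omega$. A route is said to lie in a set, or to be split, when this is true of its span. Define

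$$\tau(U):=\sum_{\omega:\,x_\omega\in U}m_\omega\ell_\omega.$$

We have $\ell_\omega\le\rho(a_i,x)+\rho(x,y)+\operatorname{diam}(A_j)$ and $\operatorname{diam}(A_j)\le q^2c(A_j)$. Therefore

$$\sum_j\operatorname{diam}(A_j)=O(W),\qquad\tau(X)=O(W).\tag{6}$$

**Lemma 7** *Let $U$ have diameter at most $L$, and let $0<s\le L$. The routes in $U$ with $\ell_\omega\ge s$ have total mass $O((L/s)^{dq})$.*

**Proof:** Positive distances are at least 2, so we may assume $s\ge2$. A stencil of positive diameter occurs fewer than $q$ times among the $A_j$. Otherwise $q$ copies could be replaced by $q$ point stencils with the same sum, decreasing $\Phi$. By (3), the routes in $U$ with $\operatorname{diam}(A_j)\ge s/24$ therefore have mass $O((L/s)^{dq})$.

Each remaining route with $\ell_\omega\ge s$ has $\rho(x,y)\ge s/3$ or $\rho(x,a_i)\ge s/3$. Partition $U$ into $O((L/s)^d)$ sets of diameter at most $s/24$. Suppose that, for two of these sets $U_1,U_2$, the routes of the first kind with $x\in U_1$ and $y\in U_2$ have mass at least 1. Take exactly one unit of this mass, and let $\nu_1,\nu_2$ be its distributions of $x$ and $y$. Take one of these routes and replace its stencil $A_j$ by $\delta_x$. The new transportation cost is at most

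$$\|(\mu-\nu_1)-(\lambda^*-\nu_2)\|+\|\nu_1-\delta_x\|+\|A_j-\nu_2\|\le\|\mu-\lambda^*\|-\frac s3+\frac s{24}+\frac{2s}{24}.$$

This contradicts optimality.

For routes of the second kind, the same argument with $\delta_{a_i}$ in place of $A_j$ decreases $\|\mu-z\|$ by at least $5s/24>1/3$, contrary to Step 2. Each kind thus has mass $O((L/s)^{2d})$. □

### 5.2 Choosing a hierarchy

The *density* of a cell is $D(Q):=\tau(Q)/L_Q$. A route $\omega$ in $Q$ with $\ell_\omega>0$ is **focused** in $Q$ if there is a radius $r$ with

$$\ell_\omega\le r\le\gamma L_Q\qquad\text{and}\qquad\tau(Q\cap B(x_\omega,r))\ge\tfrac12D(Q)\,r.\tag{7}$$

We cover the focused routes by Vitali's argument. Choose one such radius for each of them. Go through the sets $Q\cap B(x_\omega,r)$ in order of decreasing radius, keeping each one that is disjoint from those already kept. By (7), the kept radii sum to at most $2L_Q$.

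Tripling the kept radii gives subsets of $Q$ that we call *clumps*. Every focused route lies in a clump. Each clump has diameter at most $6\gamma L_Q$, and the diameters sum to at most $12L_Q$.

Call a partition of $Q$ *good* if it splits at most $\Lambda^{2/3}$ clumps, and the routes in $Q$ that it splits have mass at most $\Lambda^{2/3}D(Q)$. By (4), these two quantities have expectations $O(1)$ and $O(D(Q))$. A random partition therefore fails to be good with probability $O(\Lambda^{-2/3})$.

Starting at $X$, select one partition in each cell and continue with its parts. If one of the first two partitions is good, select the first good one. Otherwise select the third and call the cell *exceptional*. The cells reached form a tree, the **hierarchy**. From now on, all cells are cells of the hierarchy.

A set is *split at $Q$* if it lies in $Q$ and meets two children of $Q$. Let $T(Q)$ be the mass of the routes split at $Q$, and let $T'(Q)$ be the mass of those among them that are not focused in $Q$. Put

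$$Z:=\sum_Q\big(L_QT(Q)+\tau(Q)\big).$$

**Lemma 8** *The hierarchy has the following properties.*

*(a) $\mathbb EZ=O(\Lambda W)$.*

*(b) The sum of $L_QT(Q)$ over the exceptional cells has expectation $O(\Lambda^{-1/3}W)$.*

*(c) The sum of $L_QT'(Q)$ over the cells with $\Lambda^{-6}\le D(Q)\le M$ has expectation $O(W\log^2\Lambda)$.*

*(d) A fixed set $U$ is split at a cell with $L_Q>\operatorname{diam}(U)/\alpha$ with probability $O(\alpha)$.*

**Proof:** Condition on the partitions drawn above a cell $Q$. The selected partition is one of three random partitions, so (4) holds for it with a larger constant. Summing over levels gives (d). We also get $\mathbb E[L_QT(Q)]=O(\tau(Q))$. The cells of one level partition $X$, so (6) gives (a).

The third partition is independent of the first two, which both fail with probability $O(\Lambda^{-4/3})$. This gives (b).

By (4), the expectation in (c) is $O(\sum_\omega m_\omega\ell_\omega\,\mathbb En_\omega)$. Here $n_\omega$ counts the cells with density in $[\Lambda^{-6},M]$ in which $\omega$ lies but is not focused. Suppose $Q$ is such a cell, and $Q'$ is a descendant at least $J$ levels lower that also contains $\omega$. The radius $r=L_{Q'}$ satisfies $\ell_\omega\le r\le\gamma L_Q$, and $Q'\subseteq Q\cap B(x_\omega,r)$. Since (7) fails, $D(Q')<D(Q)/2$. It follows that

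$$n_\omega\le J\big(1+\log(M\Lambda^6)\big)=O(\log^2\Lambda),$$

which proves (c). □

### 5.3 A comparison family

We now adapt the optimal family to the hierarchy. The *home* of a stencil is the lowest cell containing its support, so point stencils have their homes at level 0.

Suppose $A_j$ has positive diameter and its home $Q$ has $L_Q>\operatorname{diam}(A_j)/\alpha$. Then let $\bar A_j$ be the point stencil at some point of its support, and let $\bar y_\omega$ be that point for all routes with index $j$. Otherwise let $\bar A_j:=A_j$ and $\bar y_\omega:=y$. The stencils $\bar A_j$ with a given home of positive level form a local family. By (3), there are at most $\Lambda$ of them.

Call a cell **crowded** if $T(Q)>M$ or $D(Q)>M$. For such a cell,

$$\Lambda^{3dq}L_Q\le\Lambda^{-3}\big(L_QT(Q)+\tau(Q)\big).\tag{8}$$

A route is *dropped* if it is split at a crowded cell, and *retained* otherwise. The mass of a dropped route will go back to its reference center $a_i$.

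Consider the $2k$ stencils $\delta_{a_i}$ and $\bar A_j$. Give $\delta_{a_i}$ the value $u_i$, the mass of the dropped routes with index $i$. Give $\bar A_j$ the value $u'_j$, the mass of the retained routes with index $j$. Let $u(Q)$ be the total value of the stencils whose home is $Q$ or a descendant of $Q$. All values lie in $[0,1]$, and $u(X)=k$.

The sets of stencils defining the sums $u(Q)$ form a laminar family, whose incidence matrix is totally unimodular [16]. Hence the values can be randomly rounded to $\hat u_i,\hat u'_j\in\{0,1\}$, preserving expectations, so that $\hat u(Q)\in\{\lfloor u(Q)\rfloor,\lceil u(Q)\rceil\}$ for every $Q$. Let $\mathcal A^\circ$ consist of the $k$ stencils rounded to 1. Expectations below include this rounding.

Let $\nu_j$ be the sum of $m_\omega\delta_{\bar y_\omega}$ over the retained routes with index $j$. Then $\nu_j\le\bar A_j$ and $|\nu_j|=u'_j$. The imbalance caused by the rounding is

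$$\sigma:=\sum_i(u_i-\hat u_i)\delta_{a_i}+\sum_j(\nu_j-\hat u'_j\bar A_j),$$

and $\sigma(X)=0$. Pick a site $o_Q$ in every cell, write $Q^+$ for the parent of $Q$, and define

$$f_\sigma:=\sum_{Q\text{ below the root}}\sigma(Q)\,[o_Q,o_{Q^+}],\qquad h^\circ:=f_\sigma+\sum_{\omega\text{ retained}}m_\omega\big([a_i,x]+[x,\bar y_\omega]\big).$$

The first sum telescopes to give $\partial f_\sigma=\sigma$. Consequently $\partial h^\circ=z-\lambda_{\mathcal A^\circ}$.

**Lemma 9** *Every cell satisfies $|\sigma(Q)|\le1+\Lambda^2$. Moreover,*

$$\mathbb E\sum_QL_Q|\sigma(Q)|=o(W),\qquad\mathbb E\big[c(\mathcal A^\circ)+\operatorname{len}(g+h^\circ)\big]\le\Phi^*+o(W).$$

**Proof:** Consider the routes split at a crowded cell $Q_0$. Those with $\ell_\omega<\gamma L_{Q_0}$ contribute at most $\gamma L_{Q_0}T(Q_0)$ to $\sum m_\omega\ell_\omega$. By Lemma 7, the others contribute $O(\Lambda^{3dq}L_{Q_0})$. Using (8) and $\gamma\le\Lambda^{-3}$, we obtain

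$$\sum_{\omega\text{ dropped}}m_\omega\ell_\omega=O(\Lambda^{-3}Z).\tag{9}$$

From the definition of $\sigma$,

$$\sigma(Q)=u(Q)-\hat u(Q)+\sum_j(\nu_j-\hat u'_j\bar A_j)(Q),\tag{10}$$

where the sum is over those $j$ for which the home of $\bar A_j$ is a proper ancestor of $Q$. There are at most $\Lambda^2$ terms, each of absolute value at most 1. This proves the first assertion.

Fix the hierarchy. The expectation of $|u(Q)-\hat u(Q)|$ is at most twice the distance from $u(Q)$ to the nearest integer. If no route were dropped, $u(Q)$ would be an integer. Let $t(Q_0,Q)$ be the change in $u(Q)$ caused by dropping the routes split at the crowded cell $Q_0$. Then

$$\mathbb E|u(Q)-\hat u(Q)|\le2\sum_{Q_0}\min\{1,|t(Q_0,Q)|\}.$$

The change $t(Q_0,Q)$ is zero unless $Q$ is a proper descendant of $Q_0$, and its absolute values sum to at most $2T(Q_0)$ on each level. There are at most $32^{dJ}=O(\Lambda^{15d})$ cells fewer than $J$ levels below $Q_0$. Treating these cells separately gives

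$$\sum_QL_Q\min\{1,|t(Q_0,Q)|\}\le O(\Lambda^{15d}L_{Q_0})+4\gamma L_{Q_0}T(Q_0).$$

By (8), the sum of this over the crowded cells is $O(\Lambda^{-3}Z)$.

Next consider a term $j$ in (10). Its home $Q_0$ has positive level, so $L_{Q_0}\le\operatorname{diam}(A_j)/\alpha$. Also $|\nu_j-\hat u'_j\bar A_j|\le(1-u'_j)+(1-\hat u'_j)$. Summing over the levels below $Q_0$, the expected contribution of $j$ to $\sum_QL_Q|\sigma(Q)|$ is at most $2(1-u'_j)\operatorname{diam}(A_j)/\alpha$. The dropped routes with index $j$ have mass $1-u'_j$, and each has $\ell_\omega\ge\operatorname{diam}(A_j)$. By (9), these contributions total $O(\Lambda^{-3}Z/\alpha)$. Lemma 8(a) now gives the second assertion.

Finally, $c(\mathcal A^\circ)\le\sum_jc(A_j)$, and

$$g+h^\circ=f_\sigma+\sum_{\omega\text{ retained}}m_\omega[x,\bar y_\omega]+\sum_{\omega\text{ dropped}}m_\omega[x,a_i].$$

Therefore

$$c(\mathcal A^\circ)+\operatorname{len}(g+h^\circ)\le\Phi^*+2\sum_QL_Q|\sigma(Q)|+\sum_{j:\bar A_j\ne A_j}\operatorname{diam}(A_j)+\sum_{\omega\text{ dropped}}m_\omega\ell_\omega.$$

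The middle sum has expectation $O(\alpha W)$, by Lemma 8(d) and (6). The other two have been bounded already. □

### 5.4 Portals

The interaction of a cell $Q$ with the rest of the comparison solution is measured by the vector

$$\Gamma_Q(x):=\sum_{y\notin Q}|h^\circ(x,y)|+\sum_AA(x)\qquad(x\in Q),$$

where the second sum is over the stencils of $\mathcal A^\circ$ whose home is a proper ancestor of $Q$. Put $\zeta:=\Lambda^{-2}$. Call $Q$ **light** if $|\Gamma_Q|\le\zeta/(2q)$, and **heavy** otherwise.

**Lemma 10** *Every cell has $|\Gamma_Q|\le5\Lambda M$. There are nonempty sets $\Pi_Q\subseteq F_Q$ of at most $\Lambda^{3/4}$ points such that the quantities*

$$e_Q:=\sum_{x\in Q}\Gamma_Q(x)\rho(x,\Pi_Q)+\Lambda^{-4}L_Q$$

*satisfy $\mathbb E\sum_{Q\text{ heavy}}e_Q=o(W)$.*

**Proof:** We define *charges*, each with a site, a mass and a source cell containing that site.

- A retained route split at $Q_0$ gives a charge of mass $m_\omega$ at each end of its two arcs in $h^\circ$. The source is $Q_0$.
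- The arc $[o_Q,o_{Q^+}]$ gives a charge of mass $|\sigma(Q)|$ at each end. The source is $Q^+$.
- A stencil $A\in\mathcal A^\circ$ of positive diameter gives a charge of mass $A(x)$ at each point $x$ of its support. The source is its home.

Then $\Gamma_Q(x)$ is at most the mass of the charges at $x$ whose source is a proper ancestor of $Q$. No retained route is split at a crowded cell, so the charges with a given source have mass at most $4M+O(\Lambda^2)\le5M$. This proves the first assertion.

Define the *moment* of a charge with source $Q_0$ to be its mass times $L_{Q_0}$. The route charges have total moment at most $4Z$. By Lemma 9 and (6), the other charges have expected total moment $O(W/\alpha)$. A charge contributes at most its moment to $\sum_QL_Q|\Gamma_Q|$. Hence

$$\mathbb E\sum_{Q\text{ heavy}}L_Q\le\frac{2q}\zeta\,\mathbb E\sum_QL_Q|\Gamma_Q|=O(\Lambda^3W).\tag{11}$$

Let $\eta:=\Lambda^{-1/(2d)}$. Put into $\Pi_Q$ a maximal $\eta L_Q$-separated subset of $F_Q$. Then consider each nonexceptional cell $Q_0$ among the $J$ nearest proper ancestors of $Q$. For each clump of $Q_0$ that is split at $Q_0$ and meets $Q$, add a point of $F_Q$ within $\gamma L_Q$ of that clump. By (1) and the definition of a good partition,

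$$|\Pi_Q|\le4^d\Lambda^{1/2}+J\Lambda^{2/3}\le\Lambda^{3/4}.$$

Every site of $Q$ is within $2\eta L_Q$ of $\Pi_Q$. Thus any charge contributes at most $2\eta$ times its moment to $\sum_Qe_Q$. We use this bound for three kinds of charges:

- those that do not come from routes;
- route charges with an exceptional source;
- charges of routes that are not focused in their source, when the source has density at least $\Lambda^{-6}$.

The source of a route charge is not crowded, so its density is at most $M$. By Lemma 8(b) and (c), the expected contribution of these three kinds is $O(\eta W\log^2\Lambda)=o(W)$.

Two kinds of route charges remain, both with a nonexceptional source $Q_0$.

Suppose first that the route is focused in $Q_0$. It lies in a clump, and that clump is split at $Q_0$. Let $x$ be the site of the charge, and let $Q\ni x$ be a proper descendant of $Q_0$. If $Q$ is at most $J$ levels below $Q_0$, then $\rho(x,\Pi_Q)\le7\gamma L_{Q_0}$ by construction. If it is lower, the same bound holds because $L_Q\le\gamma L_{Q_0}$. These charges contribute $O(\gamma\Lambda Z)$ in total, which has expectation $O(W/\Lambda)$.

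Otherwise $D(Q_0)<\Lambda^{-6}$. The selected partition is good, so $T(Q_0)\le\Lambda^{-5}$. Such charges account for at most $4\Lambda^{-4}$ of any $|\Gamma_Q|$, and hence for at most $4\Lambda^{-4}L_Q$ of $e_Q$. By (11), their expected contribution over the heavy cells is $O(W/\Lambda)$. The same is true of the last term in $e_Q$. □

### 5.5 The lists

Let $\mathcal A^\circ_Q$ consist of the stencils of $\mathcal A^\circ$ whose home is $Q$ or a descendant of $Q$. Define

$$w_Q:=z_Q-\lambda_{\mathcal A^\circ_Q},\qquad Y_Q:=c(\mathcal A^\circ_Q)+\operatorname{len}(g[Q])+\operatorname{len}(h^\circ[Q]).$$

For a flow $h$ on $Q$, its *defect* is $\beta:=\partial h-w_Q$, and its *value* is

$$V_Q(h):=c(\mathcal A^\circ_Q)+\operatorname{len}(g[Q]+h).$$

Note that $\beta(Q)=-w_Q(Q)$ is an integer. We call $h$ *$\kappa$-admissible* if $|h(x,y)|\le\kappa|h^\circ(x,y)|$ and $|\beta(x)|\le\kappa\Gamma_Q(x)$ for all $x,y\in Q$. Let $\kappa_i:=(1-\zeta)^{i-\Lambda}$, so that $1\le\kappa_i\le2$ for $0\le i\le\Lambda$.

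Set $E_Q:=0$ at level 0. At higher levels, let $\Sigma_Q$ be the sum of $E_{Q'}$ over the children $Q'$ of $Q$, and set

$$E_Q:=\begin{cases}\Sigma_Q+4e_Q&\text{if $Q$ is heavy,}\\(1+4\zeta)\Sigma_Q+24\zeta Y_Q&\text{if $Q$ is light.}\end{cases}$$

**Lemma 11** *Let $Q$ have level $i$, and let $h$ be a $\kappa_i$-admissible flow on $Q$ with defect $\beta$. Some $\mathcal A\in\mathcal L_Q$ satisfies $\Phi_Q(\mathcal A,\beta)\le V_Q(h)+E_Q$.*

**Proof:** We use induction on $i$. By Lemma 10, $|\beta|\le10\Lambda M$. At level 0, $\beta$ has a single integer entry, so it is a pattern. The family $\mathcal A^\circ_Q$ is a candidate with $\Phi_Q(\mathcal A^\circ_Q,\beta)=0$, and the result follows.

Let $i\ge1$. We first show that for any $\kappa_{i-1}$-admissible flow $\tilde h$ on $Q$, with defect $\tilde\beta$, some *candidate* $\mathcal A$ satisfies

$$\Phi_Q(\mathcal A,\tilde\beta)\le V_Q(\tilde h)+\Sigma_Q.\tag{12}$$

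Let $\mathcal H$ be the local family of stencils of $\mathcal A^\circ$ with home $Q$. For a child $Q'$, let $\beta_{Q'}$ be the defect of $\tilde h[Q']$ on $Q'$. For $x\in Q'$ we have

$$\begin{aligned}\beta_{Q'}(x)&=\tilde\beta(x)-\sum_{y\in Q\setminus Q'}\tilde h(x,y)-\lambda_{\mathcal H}(x),\\ \Gamma_{Q'}(x)&=\Gamma_Q(x)+\sum_{y\in Q\setminus Q'}|h^\circ(x,y)|+\lambda_{\mathcal H}(x).\end{aligned}$$

So $\tilde h[Q']$ is $\kappa_{i-1}$-admissible, and induction provides a family $\mathcal A_{Q'}\in\mathcal L_{Q'}$. Finiteness of the bound forces it to have as many stencils as $\mathcal A^\circ_{Q'}$. The union $\mathcal A$ of these families and $\mathcal H$ is therefore a candidate. If $f$ is the part of $g[Q]+\tilde h$ that runs between different children, then

$$r_Q+z_Q+\tilde\beta-\lambda_{\mathcal A}=\partial f+\sum_{Q'}\big(r_{Q'}+z_{Q'}+\beta_{Q'}-\lambda_{\mathcal A_{Q'}}\big).$$

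Since $V_Q(\tilde h)=c(\mathcal H)+\operatorname{len}(f)+\sum_{Q'}V_{Q'}(\tilde h[Q'])$, the triangle inequality gives (12).

*Suppose $Q$ is heavy.* Move each entry of $\beta$ to a nearest point of $\Pi_Q$. Round the resulting entries up or down to multiples of $\Lambda^{-5}$, preserving their integer sum. This gives a pattern $b$ with $\|\beta-b\|\le2e_Q$. The functions $\Phi_Q(\cdot,\beta)$ and $\Phi_Q(\cdot,b)$ are finite on the same families, and differ there by at most $2e_Q$. By (12) with $\tilde h=h$, the family stored for $b$ satisfies the required bound.

*Suppose $Q$ is light.* Then $|\beta|\le\zeta/q<1$, so $\beta(Q)=w_Q(Q)=0$. Apply Lemma 4 to $g[Q]$ and $h$, with $w=w_Q$. The resulting flow $h'$ is $\kappa_{i-1}$-admissible and has defect 0. By (12), the family $\mathcal A$ stored for the pattern 0 has

$$\Phi_Q(\mathcal A,0)\le V_Q(h')+\Sigma_Q.$$

A restriction of an optimal flow is optimal, so $\|r_Q\|=\operatorname{len}(g[Q])$. Also $\|r_Q+\beta\|\le\operatorname{len}(g[Q]+h-h')$. We use Lemma 5 with $r=r_Q$ and $w=z_Q-\lambda_{\mathcal A}$, and then the inequality of Lemma 4:

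$$\begin{aligned}\Phi_Q(\mathcal A,\beta)&\le(1+4\zeta)\big(V_Q(h')+\Sigma_Q+\operatorname{len}(g[Q]+h-h')\big)-\operatorname{len}(g[Q])\\&\le(1+4\zeta)\big(V_Q(h)+\Sigma_Q+\operatorname{len}(g[Q])+4\zeta\operatorname{len}(h)\big)-\operatorname{len}(g[Q])\\&\le V_Q(h)+(1+4\zeta)\Sigma_Q+24\zeta Y_Q.\end{aligned}$$

The last line uses $\operatorname{len}(h)\le2\operatorname{len}(h^\circ[Q])$. □

We can now prove the main result.

**Theorem 1** *Suppose the weights form a metric of doubling dimension at most $d$, and let $\epsilon>0$. A randomized algorithm finds a $k$-way equipartition of expected weight at most $(1+\epsilon)\mathrm{OPT}$, using $f(\epsilon,d)\,n^C$ arithmetic operations. Here $C$ is an absolute constant, and $k$ and $S$ are arbitrary.*

**Proof:** At the root, $h^\circ$ is 1-admissible with defect 0, and $\Phi_X(\cdot,0)=\Phi$. By Lemma 11, the family chosen in Step 5 satisfies $\Phi(\mathcal A)\le V_X(h^\circ)+E_X$. The quantities $Y_Q$ on any one level sum to at most $Y_X$, so

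$$E_X\le(1+4\zeta)^\Lambda\Big(4\sum_{Q\text{ heavy}}e_Q+24\zeta\Lambda Y_X\Big).$$

Lemma 9 gives $\mathbb EV_X(h^\circ)\le\Phi^*+o(W)$. Since $Y_X\le V_X(h^\circ)+2\operatorname{len}(g)$, it also gives $\mathbb EY_X=O(W)$. Together with Lemma 10, this proves (5). Choose $\Lambda_0$ so large that the error term in (5) is at most $\epsilon W$.

Let $\Phi_t$ be the value of the current family after $t$ outer iterations. By (2), the next execution of Step 2 gives $\|\mu-z\|\le2\Phi_t$. Hence

$$\mathbb E\Phi_{t+1}\le(1+\epsilon)\Phi^*+2\epsilon\,\mathbb E\Phi_t.$$

We have $\Phi_0\le2^{2\Lambda}$, and Lemma 3 gives $\Phi^*\ge\mathrm{OPT}/S^2\ge2^{-\Lambda}$. Since $2\epsilon\le1/2$ and $2^{-\Lambda}\le\epsilon$,

$$\mathbb E\Phi_{4\Lambda}\le\Big(\frac{1+\epsilon}{1-2\epsilon}+\epsilon\Big)\Phi^*.$$

By Lemmas 1–3, the expected weight of the output is at most $(1+C'\epsilon)\mathrm{OPT}$ for an absolute constant $C'$. Rescaling $\epsilon$ gives the stated ratio. The running time follows from Lemma 6 and the choice of $\Lambda$. □

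The output is always an exact equipartition. By Markov's inequality, one run has weight at most $(1+2\epsilon)\mathrm{OPT}$ with probability at least $1/2$. Repetition makes the failure probability as small as desired.

## 6 Higher powers of the distance

In this section the vertices are points of $\mathbb R^3$, not necessarily distinct, and $c_{uv}=\|u-v\|_2^p$ with $p>1$. A finely subdivided curve can then pass a surplus of vertices from one end to the other at almost no cost. A similar effect was used for the traveling salesman problem by de Berg *et al.* [4].

An instance of three-dimensional matching has three classes of $m$ elements, and $N$ triples, each with one element from every class. Petrank [14] proved that, for some constant $\theta>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from those with at most $(1-\theta)m$ disjoint triples.

Number the elements $w=1,\dots,3m$ and the triples $t=1,\dots,N$. The *spine* of $w$ is the segment from $(0,10w,0)$ to $(10N+5,10w,0)$. For a triple $t$ with elements $w_1<w_2<w_3$, attach one polygonal *arm* to each of their spines, passing through the following points:

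$$\begin{array}{ll}w_1:&(10t,10w_1,0),\ (10t,10w_1,11),\ (10t,10w_2-1,11);\\ w_2:&(10t,10w_2,0),\ (10t,10w_2,10);\\ w_3:&(10t+5,10w_3,0),\ (10t+5,10w_3,11),\ (10t+5,10w_2,11),\ (10t+1,10w_2,11).\end{array}$$

The last point of an arm is its *tip*. The *wire* of $w$ is its spine together with its arms.

The last segments of the three arms lie on mutually perpendicular rays from $(10t,10w_2,11)$, and stop at distance 1 from that point. Any other two segments of different wires are at least 5 apart in some coordinate. So the three tips are pairwise at distance $\sqrt2$, and different wires are never closer than this. Points of different wires at distance less than 5 lie on arms of the same triple.

Fix $S\ge3$. Let $r_w:=1$ for elements of the first two classes, and $r_w:=S-2$ for the third class. For a positive integer $R$, place $S$ vertices at every point of each wire that belongs to $R^{-1}\mathbb Z^3$. Place $r_w$ further vertices at $(0,10w,0)$. Let $H$ be the total length of the wires, and choose $R$ so that

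$$S^2R^{1-p}H\le\frac{\theta m}{2S}.$$

For fixed $p>1$ and $S$, the instance has polynomial size. Put $a:=2^{p/2}$.

**Lemma 12** *If there are $m$ disjoint triples, then $\mathrm{OPT}\le am\big(2S-3+\theta/(2S)\big)$.*

**Proof:** For each chosen triple, form a division by taking $r_w$ vertices from the tip of each of its three arms. Its weight is $a(2S-3)$.

In each wire, follow the path from $(0,10w,0)$ to the chosen tip. At each step, join $r_w$ vertices at one point to $S-r_w$ vertices at the next. The remaining vertices form divisions of weight zero. There are at most $RH$ steps in all, each of weight at most $S^2R^{-p}$. □

**Lemma 13** *If $\mathrm{OPT}\le am(2S-3+\theta/S)$, then there are more than $(1-\theta)m$ disjoint triples.*

**Proof:** Take an optimal equipartition. Call a division *mixed* if it meets more than one wire. Suppose the wire of $w$ meets $t_w$ mixed divisions, in $s_1,\dots,s_{t_w}$ vertices. Then $\sum s_i\equiv r_w\pmod S$, so $t_w\ge1$. We claim that

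$$\sum_is_i(S-s_i)\ge r_w(S-r_w)+2(t_w-1).\tag{13}$$

Without its last term, this is the inequality of [12, Theorem 9], written for the edges leaving the wire.

To prove (13), replace two numbers $s,s'$ by their sum modulo $S$. If $s+s'\ne S$, the left side falls by $2ss'$ or by $2(S-s)(S-s')$, which is at least 2. If $s+s'=S$, both numbers disappear, and the left side falls by at least $2(S-1)\ge4$. Repeating until only $r_w$ remains proves the claim.

Call a mixed division *long* if it contains vertices of different wires at distance at least 5, and let $b$ be the number of long divisions. An edge between different wires has weight at least $a$, and $5^p\ge2a$. Since $\frac12\sum_wr_w(S-r_w)=m(2S-3)$, summing (13) gives

$$\mathrm{OPT}\ge a\Big(m(2S-3)+\sum_w(t_w-1)+b\Big).$$

Therefore $\sum_w(t_w-1)+b\le\theta m/S$.

Discard the long divisions, and the mixed divisions that meet a wire with $t_w\ge2$. At most $2\theta m/S$ divisions are discarded, and they meet at most $2\theta m$ wires.

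A remaining mixed division lies on the arms of a single triple, and contains exactly $r_w$ vertices from each wire $w$ that it meets. No proper subset of $1,1,S-2$ sums to $S$, so it meets all three wires of that triple. These triples are disjoint, and they cover at least $(3-2\theta)m$ elements. □

Lemmas 12 and 13, with Petrank's theorem, give the following result.

**Theorem 2** *For every $S\ge3$ there is an $\epsilon_S>0$ with the following property. For every fixed $p>1$, it is NP-hard to approximate the $k$-way equipartition problem with divisions of size $S$ within a factor $1+\epsilon_S$, when the weights are $p$th powers of Euclidean distances in $\mathbb R^3$.*

**Corollary 1** *Fix $p>0$ and a dimension of at least three, and let the weights be $p$th powers of Euclidean distances. If $p\le1$, the $k$-way equipartition problem has a randomized polynomial time approximation scheme. If $p>1$, it has none unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

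**Proof:** For $p\le1$, the weights form a metric whose doubling dimension is bounded in terms of $p$ and the dimension. Irrational weights can be rounded up to multiples of a number much smaller than the least positive weight. This preserves the triangle inequality and keeps the doubling dimension bounded, so Theorem 1 applies. For $p>1$, use Theorem 2. □

When $p=2$, the weight of a division is $S$ times the sum of squared distances to its centroid. Theorem 2 therefore shows that $k$-means with equal cluster sizes is hard to approximate in $\mathbb R^3$. By perturbing the points and taking all centroids of triples as candidate centers, the same follows for $k$-means with uniform capacity 3. This conflicts with the quasi-polynomial scheme stated for exponent 2 in Theorem 1.2 of the arXiv version of [6], unless NP has randomized quasi-polynomial time algorithms. None of our proofs uses a result of [6].

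## 7 Conclusions

For metrics of bounded doubling dimension, which include the geographic instances of [12], the $k$-way equipartition problem can be approximated arbitrarily well in randomized polynomial time. Neither the number nor the size of the divisions has to be restricted or relaxed. In three or more dimensions, raising the distances to any power greater than one makes close approximation NP-hard.

The function $f(\epsilon,d)$ given by our proof is very large, so the algorithm is not a practical alternative to branch-and-cut. We have not derandomized it, and we have not treated powers $p>1$ in the plane. It would also be of interest to extend Theorem 1 to shortest path distances in planar graphs. The lemmas of §3 hold in every metric, but the stencils and the choice of portals both rely on the doubling property.
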